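\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\gft}{\mathrm{g}}
\newcommand{\mh}{\widehat m}
\newcommand{\ceq}{\coloneqq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Minimax Regret for Contextual Brokerage,\\ Without Knowing the Density Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear contextual brokerage, where a broker sees a $d$-dimensional context, posts a price to two traders, and learns only which of them is willing to buy.
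For valuation densities bounded by $L$, Bachoc, Cesari, and Colomboni proved a regret upper bound of order $\sqrt{LdT\ln T}$, using knowledge of $L$, and a lower bound of order $\sqrt{LdT}$ for long horizons $T$.
We determine the minimax regret up to universal constants for all $d\ge2$, $L\ge2$, and $T\ge1$: it is
$\min\{\sqrt{LDT},\,D^{1/3}T^{2/3}\}$, where $D=\min\{T,\,d\ln(e+T/d)\}$.
This rate can be attained without knowing $L$, even against adaptive adversaries, by a method that extends to general and misspecified models.
In the original oblivious setting, we also give an efficient algorithm, again ignorant of $L$, whose regret depends on the valuation laws only through their time-averaged mass near the market value.
It is optimal along a family of rates ranging from $T^{2/3}$ down to $T^{1/3}$, logarithmic factors included.
\end{abstract}

\section{Introduction}

The study of bilateral trade as a regret minimization problem began with \cite{CCCFL}.
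In the variant called \emph{brokerage} \cite{BolicCC}, neither trader is a designated seller: each buys when the price is below their valuation and sells otherwise.
The model is motivated by over-the-counter markets, where an intermediary has to discover the price of an asset by quoting it.

A broker usually has information about the asset before quoting.
Bachoc, Cesari, and Colomboni \cite{BCC} modeled this by letting the market value be a linear function of an observed context.
Their main theorem bounds the regret by $1+6\sqrt{LdT\ln T}$ when all valuation densities are at most $L$.
They also proved an $\Omega(\sqrt{LdT})$ lower bound for $T$ at least of order $dL^3$.

This leaves two questions.
The first is the true minimax rate: the bounds differ by a factor $\sqrt{\ln T}$, and no such factor is present without contexts \cite{BolicCC}.
The second concerns $L$.
The algorithm of \cite{BCC} needs it to decide how much to explore, although it is a worst case over $2T$ hidden distributions, each of which is seen through a single bit.
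Tuning that algorithm as if $L=1$ gives a guarantee linear in $L$.
We settle the first question, and we show that not knowing $L$ costs only a constant factor.

\subsection{Setting}
\label{s:setting}

We write $\wedge$ and $\vee$ for minimum and maximum.
The letters $C$ and $c$ denote positive universal constants that may change between occurrences.
The horizon $T$ is known, as in \cite{BCC}.

\paragraph{Online protocol.}
In each round $t=1,\dots,T$:
\begin{itemize}
\item[$\circ$] A pair of traders with hidden valuations $V_t,W_t\in[0,1]$ enters the market.
\item[$\circ$] The broker sees a context $c_t\in[0,1]^d$ and posts a price $P_t$.
\item[$\circ$] The asset changes hands if $V_t\wedge W_t\le P_t\le V_t\vee W_t$.
\item[$\circ$] The broker sees $\I\{P_t\le V_t\}$ and $\I\{P_t\le W_t\}$.
\end{itemize}
In particular, the broker knows the number of sellers $S_t\ceq\I\{V_t<P_t\}+\I\{W_t<P_t\}$.

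\paragraph{Market value.}
The valuations $V_1,W_1,V_2,W_2,\dots$ are independent and have no atoms.
Their laws may differ across traders and rounds, but $\E[V_t]=\E[W_t]=m_t$, where the \emph{market value} is $m_t=c_t^\top\phi$ for an unknown $\phi\in[0,1]^d$.
Let $H_t(x)\ceq\Pb[V_t\le x]+\Pb[W_t\le x]$.
Let $L_t\in[1,\infty]$ be the least common bound on the two densities, with $L_t=\infty$ if there is none.
The main theorem of \cite{BCC} concerns the case $\max_tL_t\le L<\infty$.

We allow prices in $\R$.
As there are no atoms, replacing a price by the nearest point of $[0,1]$ almost surely changes neither the trade nor the feedback.

\paragraph{Contexts.}
Contexts and valuation laws are arbitrary, but fixed before play starts.
We call this the \emph{oblivious} setting.
Section~\ref{s:general} removes both this restriction and linearity.

\paragraph{Gain from trade and regret.}
A price $p$ earns $\gft(p,v,w)\ceq|v-w|\,\I\{v\wedge w\le p\le v\vee w\}$.
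Define
\[
\rho_t(p)\ceq\sup_{p'}\E\bigl[\gft(p',V_t,W_t)\bigr]-\E\bigl[\gft(p,V_t,W_t)\bigr],
\qquad
R_T\ceq\E\Bigl[\sum_{t=1}^T\rho_t(P_t)\Bigr].
\]
The supremum is attained at $m_t$ (Lemma~\ref{l:structural}), so $R_T$ equals the regret against the best function of the context used in \cite{BCC}.
For $L\in[1,\infty]$, let $R^\star(L,d,T)$ be the minimax regret over oblivious instances with $\max_tL_t\le L$, where the broker may know $L$.
We will use the quantities
\[
D\ceq T\wedge d\ln(e+T/d),\qquad \Lambda\ceq d\ln(e+dT),\qquad \bar L\ceq\frac1T\sum_{t=1}^TL_t .
\]

\subsection{Challenges and contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{Bounds of \cite{BCC}} ($L$ known) & \textbf{This paper} ($L,\bar L,\alpha$ unknown)\\ \hline
Upper bound & $\sqrt{LdT\ln T}$ & $\sqrt{LDT}\wedge D^{1/3}T^{2/3}$\\ \hline
Lower bound & $\sqrt{LdT}$, for $T\gtrsim dL^3$ & $\sqrt{LDT}\wedge D^{1/3}T^{2/3}$, for all $T$\\ \hline
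Efficient upper bound & $\sqrt{LdT\ln T}$ & $\sqrt{\bar LdT\ln T}$\\ \hline
Margin exponent $\alpha\in[0,3]$ & not considered & $(d\ln T)^{\frac{1+\alpha}{3+\alpha}}\,T^{\frac2{3+\alpha}}$, tight for large $T$\\ \hline
\end{tabular}
\caption{Regret under two-bit feedback for $d,L\ge2$, up to constants. The last row is for a fixed margin constant $A\ge17^\alpha$; see \eqref{e:margin}.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} compares our results with those of \cite{BCC}.
\begin{enumerate}
\item The broker observes neither the reward nor the benchmark, so it is not clear how to tell whether more exploration is needed.
We show that it suffices to add a small Laplace perturbation to the price.
Its covariance with the number of sellers controls the regret (Lemma~\ref{l:laplace}).

\item This leads to an algorithm with inputs $d$ and $T$ only, $O(d^2)$ operations per round, and regret $O(\sqrt{\bar LdT\ln T})$.
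It also adapts to the local mass of the valuations near the market value, and its regret falls below $\sqrt T$ when this mass is small (Theorem~\ref{t:efficient} and Corollary~\ref{c:margin}).

\item We prove matching lower bounds (Theorem~\ref{t:lower}).
They show that the factor $\sqrt{\ln T}$ is necessary for every $d\ge2$, even if the contexts are announced in advance.
It is not necessary for $d=1$ (Proposition~\ref{p:one}).

\item For any finite class of candidate market value functions, we prove a high-probability bound against adaptive adversaries (Theorem~\ref{t:general}).
The algorithm knows neither the density bound, nor the number of rounds that violate it, nor the misspecification of the class.
For linear models, this determines $R^\star(L,d,T)$ up to universal constants (Theorem~\ref{t:minimax}).
\end{enumerate}
We have not optimized numerical constants.

\subsection{Related Works}

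Boli\'c, Cesari, and Colomboni \cite{BolicCC} introduced brokerage with i.i.d.\ valuations and obtained the rate $\sqrt{LT}$ under two-bit feedback.
Their hard distributions combine a central spike with a distant tilt, which makes informative prices expensive; our lower bound uses a variant of them.
The closest work is \cite{BCC}.
We take from it the ridge estimator, the uniform exploration prices, and the rule of exploring when the context has large leverage.
The same authors obtained the rate $T^{(d+2)/(d+4)}$ for Lipschitz market values \cite{BCCnp}.
Zhao \cite{Zhao} studies heavy-tailed valuations and gives parameter-free algorithms under full feedback, where there is no exploration to tune.
To our knowledge, the two-bit bounds of \cite{BCC} have not been improved in the literature.

Contextual bilateral trade with designated sellers and buyers is studied in \cite{Gaucher,Cosson,Coccia}.
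There the two valuations need not share a mean, and the problem does not reduce to estimating one.

For bandits with continuous actions and for dynamic pricing, adapting to unknown regularity generally worsens the minimax rate \cite{LC,KLSZ,YJ}.
Our results show that the density bound in brokerage carries no such penalty.

Several of our tools come from other problems.
Li, Wang, and Zhou \cite{LWZ} used geometrically growing contexts to force logarithmic factors in linear bandits; we combine this idea with Assouad's method \cite{Tsybakov}.
Estimating a smoothed derivative from one perturbed query is standard in bandit optimization \cite{FKM}, and we apply it to the supply curve $H_t$.
Our second algorithm runs exponential weights on a random subsample of the rounds, as in label-efficient prediction \cite[Chapter 6]{CBL}.
The new ingredients in the upper bounds are the two tests that decide when to explore more.

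\section{Structural and Technical Results}
\label{s:structural}

In the next two lemmas we fix a round and drop its index.
The first is essentially known: see \cite[Lemma 2.1]{BCC}, \cite[Lemmas 1 and 2]{BolicCC}, and the derivative formula in \cite[Lemma 3.1]{Zhao}.
We give a short proof that needs no densities.

\begin{lemma}
\label{l:structural}
For every $p\in\R$,
\begin{equation}
\label{e:rho}
\rho(p)=\int_{m\wedge p}^{m\vee p}|x-m|\dif H(x)\in[0,1].
\end{equation}
Consequently, for every $\gamma\ge1$,
\begin{equation}
\label{e:rho-bounds}
\rho(p)\le|p-m|\,|H(p)-H(m)|\le2|p-m|,
\qquad
\rho(p)\le\gamma(p-m)^2+\frac{\I\{L>\gamma\}}{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, $\gft(p,V,W)=(W-V)(\I\{V<p\}-\I\{W<p\})$.
By independence and equality of the means, its expectation is $\int_{-\infty}^p(m-x)\dif H(x)$.
This is maximal at $p=m$, which proves \eqref{e:rho} and the first bound in \eqref{e:rho-bounds}.
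For the second, use $H'\le2\gamma$ if $L\le\gamma$, and $2|p-m|\le\gamma(p-m)^2+1/\gamma$ otherwise.
\end{proof}

Thus, regret comes only from valuations that lie between the price and the market value.
To measure this mass at scale $\e>0$, define
\[
k(u)\ceq(1+|u|)e^{-|u|},
\qquad
\kappa_t(\e)\ceq\frac\e2\int k\Bigl(\frac{x-m_t}{\e}\Bigr)\dif H_t(x).
\]
The function $\kappa_t$ is nondecreasing and satisfies $\kappa_t(\e)\le\e$.
The next lemma shows that, given an estimate of $m$ with error of order $\e$, the quantity $\kappa(\e)$ both bounds the regret and can be measured from the feedback.

\begin{lemma}
\label{l:laplace}
Let $y\in\R$, $\e>0$, and $a\ceq|y-m|/\e$.
Suppose that $P=y+\e Z$, where $Z$ has density $\frac12e^{-|z|}$ and is independent of $(V,W)$.
Then
\[
\E[\rho(P)]\le2e^a\kappa(\e)
\qquad\text{and}\qquad
e^{-a}\kappa(\e)\le\E\bigl[\e Z(S-1)\bigr]\le e^a\kappa(\e).
\]
\end{lemma}

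\begin{proof}
A point $x$ can lie between $m$ and $P$ only if $|Z|\ge|x-m|/\e-a$, which has probability at most $e^ae^{-|x-m|/\e}$.
Hence, by \eqref{e:rho},
\[
\E[\rho(P)]\le e^a\int|x-m|e^{-|x-m|/\e}\dif H(x)\le2e^a\kappa(\e).
\]
Next, $\E[Z]=0$ and $\E[Z\,\I\{Z>u\}]=k(u)/2$ for all $u\in\R$.
Therefore
\[
\E\bigl[\e Z(S-1)\bigr]=\frac\e2\int k\Bigl(\frac{x-y}\e\Bigr)\dif H(x).
\]
Since $\ln k$ is $1$-Lipschitz, replacing $y$ by $m$ changes the integrand by a factor in $[e^{-a},e^a]$.
\end{proof}

We also need two standard estimates, whose proofs are in Appendix~\ref{s:app-technical}.
The first is an exponential-moment version of \cite[Lemma 2.3]{BCC}.
The second is a form of Freedman's inequality.

\begin{lemma}
\label{l:ridge}
Fix $v,v_1,\dots,v_s,\phi\in[0,1]^d$.
Let $Y_1,\dots,Y_s$ be independent and $[0,1]$-valued, with $\E[Y_i]=v_i^\top\phi$.
Let $\Sigma\ceq d^{-1}I+\sum_iv_iv_i^\top$.
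If $v^\top\Sigma^{-1}v\le\e^2$, then $a\ceq|v^\top\Sigma^{-1}\sum_iv_iY_i-v^\top\phi|/\e$ satisfies $\E[e^{8a}]\le9^8$.
\end{lemma}

\begin{lemma}
\label{l:freedman}
Let $(X_t)$ be an adapted sequence, and let $\E_t$ denote conditional expectation given the $\sigma$-field preceding $X_t$.
If $\lambda,\beta>0$ and $|\lambda X_t|\le1$ for all $t$, then, with probability at least $1-e^{-\beta}$,
\[
\sum_{t\le n}\bigl(X_t-\E_t[X_t]\bigr)\le\lambda\sum_{t\le n}\E_t[X_t^2]+\frac\beta\lambda\qquad\text{for all }n.
\]
\end{lemma}

\section{Learning in Contextual Brokerage}
\label{s:linear}

Algorithm~\ref{a:efficient} works in epochs, each with a target accuracy $\e$.
It explores when it cannot predict the market value to this accuracy, which happens $O(\Lambda/\e^2)$ times per epoch.
In the other rounds it posts a perturbed prediction and accumulates the statistic of Lemma~\ref{l:laplace}.
Once this sum exceeds $\Lambda/\e^2$, it halves $\e$ and starts afresh.
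With rank-one updates of $\Sigma^{-1}$, each round takes $O(d^2)$ operations.

\begin{algorithm}[ht]
\caption{}
\label{a:efficient}
\begin{algorithmic}[1]
\STATE Set $\e\gets1\wedge(\Lambda/\sqrt T)^{1/3}$ and $(\Sigma,b,U)\gets(d^{-1}I,0,0)$
\FOR{$t=1,\dots,T$}
\STATE Observe $c_t$
\IF{$c_t^\top\Sigma^{-1}c_t>\e^2$}
\STATE \emph{Explore:} post a uniform $P_t\in[0,1]$; set $\Sigma\gets\Sigma+c_tc_t^\top$ and $b\gets b+c_t\I\{P_t\le V_t\}$
\ELSE
\STATE \emph{Exploit:} set $\mh_t\ceq c_t^\top\Sigma^{-1}b$, draw $Z_t$ with density $\frac12e^{-|z|}$, and post $P_t\ceq\mh_t+\e Z_t$
\STATE Set $U\gets U+\e Z_t(S_t-1)$
\ENDIF
\STATE If $U>\Lambda/\e^2$, start a new epoch: $\e\gets\e/2$ and $(\Sigma,b,U)\gets(d^{-1}I,0,0)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{t:efficient}
On every oblivious instance, Algorithm~\ref{a:efficient} satisfies
\[
R_T\le C(\Lambda T)^{1/3}+C\inf_{\eta\in(0,1]}\Bigl\{\frac\Lambda{\eta^2}+\sum_{t=1}^T\kappa_t(\eta)\Bigr\}.
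\]
\end{theorem}

\begin{proof}
Let $\e_j=2^{-j}\e_0$ be the accuracy in epoch $j\ge0$, and let $\Theta_j\ceq\Lambda/\e_j^2=4^j\Theta_0$.
The initialization ensures that
\begin{equation}
\label{e:init}
\Theta_0=\Lambda\vee(\Lambda T)^{1/3}\ge1,\qquad\e_j\sqrt T\le\Theta_0 .
\end{equation}
We claim that, conditionally on any history at the start of epoch $j$,
\begin{align}
\E[\text{regret in epoch }j]&\le C\Theta_j,\label{e:epoch-regret}\\
\Pb[\text{epoch }j+1\text{ starts}]&\le\frac{C_1}{\Theta_j}\Bigl(\Theta_0+\sum_{t=1}^T\kappa_t(\e_j)\Bigr),\label{e:epoch-alarm}
\end{align}
where $C_1\ge1$ is universal.

\emph{One epoch.}
Fix such a history, write $\e=\e_j$ and $\Theta=\Theta_j$, and renumber the remaining rounds $1,\dots,n$.
Consider the run in which this epoch is never interrupted.
Let $\tau$ be the first round of this run at which $U>\Theta$, with $\tau=\infty$ if there is none.
The actual epoch coincides with its first $\tau\wedge n$ rounds.

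The exploration rounds of this run depend only on the contexts, so they are deterministic.
Each multiplies $\det(d\Sigma)$ by more than $1+\e^2\ge e^{\e^2/2}$.
This determinant starts at $1$ and never exceeds $(\operatorname{tr}\Sigma)^d\le(1+dT)^d$.
So there are at most $2\Theta$ exploration rounds, each with regret at most $1$.
Their labels $\I\{P_t\le V_t\}$ are independent and have means $c_t^\top\phi$.

For an exploitation round $t$, define
\[
a_t\ceq|\mh_t-m_t|/\e,\qquad\kappa_t\ceq\kappa_t(\e),\qquad X_t\ceq\e Z_t(S_t-1),\qquad x_t\ceq\E_t[X_t],
\]
where $\E_t$ conditions on the earlier rounds.
Set all four to zero in exploration rounds.
Lemmas~\ref{l:laplace} and~\ref{l:ridge} give
\begin{equation}
\label{e:compare}
e^{-a_t}\kappa_t\le x_t\le e^{a_t}\kappa_t,\qquad\|e^{a_t}\|_8\le9,
\end{equation}
where $\|\cdot\|_8$ is the $L^8$ norm.
Let $M\ceq\max_{t\le n}|\sum_{s\le t}(X_s-x_s)|$.
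Since $|X_s|\le\e|Z_s|$, the Burkholder--Davis--Gundy and Minkowski inequalities, together with \eqref{e:init}, yield
\begin{equation}
\label{e:bdg}
\|M\|_8\le C\Bigl(\sum_{s\le n}\|X_s-x_s\|_8^2\Bigr)^{1/2}\le C\e\sqrt T\le C\Theta_0 .
\end{equation}
If $\tau<\infty$, then $M+\sum_{t\le n}x_t>\Theta$.
As $\E[x_t]\le9\kappa_t$, Markov's inequality proves \eqref{e:epoch-alarm}.

To prove \eqref{e:epoch-regret}, we show that the epoch is unlikely to continue once the deterministic sum $K_t\ceq\sum_{s\le t}\kappa_s$ is much larger than $\Theta$.
Suppose that $K_t\ge\Theta$, and put $y\ceq\sqrt{\Theta K_t}\ge\Theta$.
If $\tau>t$, then $M\ge y$ or $\sum_{s\le t}x_s\le2y$.
By \eqref{e:compare} and convexity of $z\mapsto z^{-8}$,
\[
\E\Bigl[\Bigl(\frac1{K_t}\sum_{s\le t}x_s\Bigr)^{-8}\Bigr]\le\sum_{s\le t}\frac{\kappa_s}{K_t}\E[e^{8a_s}]\le9^8 .
\]
No independence among the errors $a_s$ is needed here.
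Markov's inequality and \eqref{e:bdg} now give
\[
\Pb[\tau>t]\le C(\Theta/y)^8+(18y/K_t)^8\le C(\Theta/K_t)^4 .
\]
After enlarging $C$, we have $\Pb[\tau>t]\le C(1+K_t/\Theta)^{-4}$ for all $0\le t\le n$.
By Lemma~\ref{l:laplace} and Cauchy--Schwarz, the expected regret in the exploitation rounds of the epoch is at most
\[
\sum_{t\le n}2\kappa_t\E\bigl[e^{a_t}\I\{\tau>t-1\}\bigr]
\le C\sum_{t\le n}\frac{\kappa_t}{(1+K_{t-1}/\Theta)^2}
\le4C\int_0^\infty\frac{\dif z}{(1+z/\Theta)^2}=4C\Theta .
\]
The second inequality uses $\kappa_t\le1\le\Theta$, which implies $1+K_t/\Theta\le2(1+K_{t-1}/\Theta)$.
This proves \eqref{e:epoch-regret}.

\emph{Summing over epochs.}
Fix $\eta\in(0,1]$ and let $Q\ceq\Theta_0+\Lambda/\eta^2+\sum_{t=1}^T\kappa_t(\eta)$.
Let $j_\star$ be the first index with $\Theta_{j_\star}\ge8C_1Q$, so that $\Theta_{j_\star}\le32C_1Q$.
For $j\ge j_\star$ we have $\e_j\le\eta$, and the right side of \eqref{e:epoch-alarm} is at most $1/8$.
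Hence epoch $j_\star+i$ starts with probability at most $8^{-i}$, and
\[
R_T\le C\sum_{j<j_\star}\Theta_j+C\sum_{i\ge0}8^{-i}4^i\Theta_{j_\star}\le CQ .
\]
Since $\Theta_0\le(\Lambda T)^{1/3}+\Lambda/\eta^2$, the theorem follows.
\end{proof}

To obtain explicit rates, we borrow the notion of a margin from classification \cite{MT}.
We say that an instance has \emph{margin} $(\alpha,A)$ if
\begin{equation}
\label{e:margin}
\frac1T\sum_{t=1}^T\bigl(H_t(m_t+r)-H_t(m_t-r)\bigr)\le2Ar^\alpha\qquad\text{for all }r>0 .
\end{equation}
Taking $r=1$ shows that $A\ge1$.
Every instance has margin $(0,1)$, and also margin $(1,2\bar L)$ if $\bar L<\infty$.
Exponents $\alpha>1$ describe polarized markets, in which few valuations are close to the average.

\begin{corollary}
\label{c:margin}
If the instance has margin $(\alpha,A)$ with $\alpha\in[0,3]$, then Algorithm~\ref{a:efficient} satisfies
\[
R_T\le C\,\Lambda^{\frac{1+\alpha}{3+\alpha}}(AT)^{\frac2{3+\alpha}} .
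\]
In particular, for every instance and every $T\ge2$,
\[
R_T\le C\min\Bigl\{\sqrt{\bar LdT\ln T},\ (d\ln T)^{1/3}T^{2/3}\Bigr\}.
\]
\end{corollary}

\begin{proof}
As $R_T\le T$, we may assume $\Lambda\le T$ for the first claim.
Since $k(v)=\int_{|v|}^\infty ue^{-u}\dif u$,
\[
\sum_t\kappa_t(\eta)=\frac\eta2\int_0^\infty ue^{-u}\sum_t\bigl(H_t(m_t+\eta u)-H_t(m_t-\eta u)\bigr)\dif u\le24AT\eta^{1+\alpha}.
\]
Apply Theorem~\ref{t:efficient} with $\eta=(\Lambda/(AT))^{1/(3+\alpha)}$.
Its first term is absorbed, because $\Lambda/\eta^2\ge\Lambda(T/\Lambda)^{1/3}\ge(\Lambda T)^{1/3}$.
For the second claim we may assume $d\le T$, in which case $\Lambda\le3d\ln T$.
Now use the margins $(1,2\bar L)$ and $(0,1)$.
\end{proof}

We turn to lower bounds.
The construction in \cite{BCC} places one hard non-contextual problem in each coordinate of $\phi$.
We place order $\ln(T/d)$ of them in each coordinate, as the digits of a ternary expansion.
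Multiplying the relevant entry of the context by $3$ makes the next digit decisive.
The information leaked about that digit in earlier rounds decays geometrically, so the broker has to pay for every digit separately.
The proof is in Appendix~\ref{s:app-lower}.

\begin{theorem}
\label{t:lower}
Let $d\ge2$ and $T\ge1$.
In each case below, there is a sequence of contexts such that every algorithm suffers the stated regret on some oblivious instance of the stated class with these contexts.
\begin{enumerate}
\item[(i)] For $L\in[2,\infty]$ and instances with $\max_tL_t\le L$:\quad
$R_T\ge c\min\{\sqrt{LDT},\,D^{1/3}T^{2/3}\}$.
\item[(ii)] For $\alpha\in[0,3]$, $17^\alpha\le A\le(T/D)^{\alpha/3}$, and instances with margin $(\alpha,A)$:\quad
$R_T\ge c\,D^{\frac{1+\alpha}{3+\alpha}}(AT)^{\frac2{3+\alpha}}$.
\end{enumerate}
\end{theorem}

The algorithm may know the contexts and all parameters of the class.
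If $T\ge d^2$, then $\Lambda\wedge T\le3D$.
For such horizons, Algorithm~\ref{a:efficient} is therefore optimal up to a universal constant on all these classes at once.

\section{General Models and Adaptive Adversaries}
\label{s:general}

Algorithm~\ref{a:efficient} relies on a bound on the prediction error in each round, which comes from linearity and obliviousness.
We now drop both assumptions.
At the start of round $t$, an \emph{adaptive} adversary sees the whole past.
It chooses a context $c_t$ in an arbitrary set, and two atomless laws on $[0,1]$ with a common mean $m_t$.
The valuations are then drawn independently of each other and of the broker's randomization.
The quantities $H_t,L_t,\rho_t$ refer to these laws, and $\E_t$ conditions on the past and on the adversary's choice in round $t$.

The broker is given a finite class $\cF$ of $[0,1]$-valued functions of the context and a confidence parameter $\delta\in(0,1]$.
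Define
\[
\beta\ceq\ln\frac{4T|\cF|}\delta,\qquad
B(f)\ceq\sum_{t=1}^T\bigl(f(c_t)-m_t\bigr)^2,\qquad
N(\gamma)\ceq\sum_{t=1}^T\I\{L_t>\gamma\}.
\]
The misspecification $B(f)$ and the counts $N(\gamma)$ are unknown.

Since the broker no longer knows the size of the current error, Algorithm~\ref{a:general} probes all dyadic distances from its prediction.
For each $f\in\cF$, it estimates an upper bound on the regret it would be suffering if $f$ were correct.
It doubles its exploration rate when one of these estimates is too large.
Apart from the prediction error, a probe at distance $r$ costs $O(r)$.
These costs form a geometric series, so probing all scales loses no logarithmic factor.

For an exploration rate $q=2^{-J}$, with $J\ge0$ an integer, let
\[
\gamma_q\ceq q^2T/\beta,\qquad\cR_q\ceq\{2^{-j}:0\le j<J\}.
\]
Given a prediction $\mh_t$, let $s_t(f)\ceq1\wedge2|f(c_t)-\mh_t|$.
Set $r_t(f)\ceq0$ if $s_t(f)\le q$.
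Otherwise, let $r_t(f)$ be the least element of $\cR_q$ that is at least $s_t(f)$.

\begin{algorithm}[ht]
\caption{}
\label{a:general}
\begin{algorithmic}[1]
\STATE Let $q$ be the least power of two with $q\ge1\wedge\sqrt{\beta/T}$; set $\ell(f)\gets0$ and $\Gamma(f)\gets0$ for all $f\in\cF$
\FOR{$t=1,\dots,T$}
\STATE Observe $c_t$ and set $\mh_t\ceq\sum_ff(c_t)e^{-\ell(f)/2}\big/\sum_fe^{-\ell(f)/2}$
\STATE Draw a uniform sign $\sigma_t$ and, independently, do exactly one of the following:
\STATE \quad with probability $q$, \emph{explore:} post a uniform $P_t\in[0,1]$
\STATE \quad for each $r\in\cR_q$, with probability $q$, \emph{probe at $r$:} post $P_t\ceq\mh_t+\sigma_tr$
\STATE \quad with the remaining probability, post $P_t\ceq\mh_t$
\STATE If exploring, set $Y_t\ceq\I\{P_t\le V_t\}$ and $\ell(f)\gets\ell(f)+(f(c_t)-Y_t)^2$ for all $f$
\STATE For all $f$, set $X_t(f)\ceq\frac2q\,r_t(f)\,\sigma_t(S_t-1)\,\I\{\text{round $t$ probes at }r_t(f)\}$
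\STATE For all $f$, set $\Gamma(f)\gets\Gamma(f)+X_t(f)-6\gamma_qr_t(f)^2$
\STATE If $\max_f\Gamma(f)>3qT$, start a new epoch: double $q$ and reset all $\ell(f)$ and $\Gamma(f)$ to $0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The probabilities are valid because $(J+1)2^{-J}\le1$.
The rate never exceeds $1$, because all $r_t(f)$ vanish when $q=1$.

\begin{theorem}
\label{t:general}
Against every adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{a:general} satisfies
\[
\sum_{t=1}^T\rho_t(P_t)\le C\inf_{f\in\cF,\ \gamma\ge1}\Bigl\{\sqrt{\gamma\beta T}+\gamma B(f)+\frac{N(\gamma)}\gamma\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{s:app-general}.
If some $f\in\cF$ is correct and all densities are at most $L$, the choice $\gamma=L$ gives $C\sqrt{LT\ln(4T|\cF|/\delta)}$.
Applying the theorem to a grid of linear functions yields the minimax rate for all horizons.

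\begin{theorem}
\label{t:minimax}
For all $d\ge2$, $T\ge1$, and $L\in[2,\infty]$,
\[
c\min\bigl\{\sqrt{LDT},\,D^{1/3}T^{2/3}\bigr\}\le R^\star(L,d,T)\le C\min\bigl\{\sqrt{LDT},\,D^{1/3}T^{2/3}\bigr\}.
\]
One algorithm, with inputs $d$ and $T$ only, attains the upper bound for all $L$.
It does so even against adaptive adversaries, provided that $m_t=c_t^\top\phi$ with $c_t,\phi\in[0,1]^d$, and $L_t\le L$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t:lower}(i).
The upper bound is trivial if $D=T$, so assume $D=d\ln(e+T/d)<T$.
Let $n\ceq\lceil T/d\rceil$, and run Algorithm~\ref{a:general} with $\delta=1/T$ and
\[
\cF\ceq\bigl\{x\mapsto1\wedge x^\top\psi:\psi\in\{0,1/n,\dots,1\}^d\bigr\}.
\]
Since $\ln|\cF|\le D$ and $\ln T\le d\ln(1+T/d)\le D$, we have $\beta\le5D$.

Fix the realized contexts.
For the analysis only, round each $\phi_i$ independently and without bias to a neighboring grid point $\psi_i$.
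If $n\phi_i$ has fractional part $u$, then $\operatorname{Var}(\psi_i)=u(1-u)/n^2\le\phi_i/n$.
Hence
\[
\E_\psi\bigl[(c_t^\top\psi-m_t)^2\bigr]\le\frac1n\sum_ic_{t,i}^2\phi_i\le\frac{m_t}n\le\frac1n .
\]
Truncation at $1$ can only reduce the error, so some $f\in\cF$ has $B(f)\le T/n\le D$.

Choose $\gamma\ceq L\wedge(T/D)^{1/3}$.
Then $\gamma B(f)\le\gamma D\le\sqrt{\gamma DT}$.
If $\gamma=L$, then $N(\gamma)=0$; otherwise, $N(\gamma)/\gamma\le T/\gamma=\sqrt{\gamma DT}$.
Theorem~\ref{t:general} gives $R_T\le1+C\sqrt{\gamma DT}$, which is the claimed bound.
\end{proof}

The lower bound uses one coordinate as an intercept.
The next proposition, proved in Appendices~\ref{s:app-one} and~\ref{s:app-lower}, shows that the restriction to $d\ge2$ is necessary.

\begin{proposition}
\label{p:one}
For all $T\ge1$ and $L\in[2,\infty]$, the minimax regret $R^\star(L,1,T)$ is within universal constant factors of $\min\{\sqrt{LT},\,T^{2/3}\}$.
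\end{proposition}

\section{Conclusions}

We determined the minimax regret of linear contextual brokerage under two-bit feedback, up to universal constants, for every dimension, every horizon, and every $L\ge2$.
For $d\ge2$, it contains a logarithmic factor that is absent without contexts, and knowing $L$ improves it by at most a constant factor.

Two questions remain open.
Algorithm~\ref{a:general} takes time proportional to $|\cF|$ per round, which is exponential in $d$ for the linear grid; we do not know an efficient algorithm that adapts optimally to $L$ against adaptive adversaries.
We also do not know whether adaptation is possible for margin exponents $\alpha>3$, where the noise in our test statistic dominates the bound.

\appendix

\section{Missing Proofs of Structural and Technical Results}
\label{s:app-technical}

\subsection{Proof of Lemma~\ref{l:ridge}}

Let $w_i\ceq v^\top\Sigma^{-1}v_i$.
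The estimation error equals
\[
\sum_iw_i\bigl(Y_i-\E[Y_i]\bigr)-d^{-1}v^\top\Sigma^{-1}\phi .
\]
Since $\Sigma^{-1}\preceq dI$ and $\|\phi\|_2^2\le d$, Cauchy--Schwarz bounds the absolute value of the last term by $d^{-1}\e\sqrt{\phi^\top\Sigma^{-1}\phi}\le\e$.
Also, $\sum_iw_i^2\le v^\top\Sigma^{-1}v\le\e^2$.
Hoeffding's lemma gives $\E[\exp(\pm\frac8\e\sum_iw_i(Y_i-\E[Y_i]))]\le e^8$.
Hence $\E[e^{8a}]\le2e^{16}\le9^8$. \qed

\subsection{Proof of Lemma~\ref{l:freedman}}

For $|z|\le1$ we have $e^z\le1+z+z^2$, so $\E_t[e^{\lambda X_t}]\le\exp(\lambda\E_t[X_t]+\lambda^2\E_t[X_t^2])$.
Thus
\[
\exp\Bigl(\sum_{t\le n}\bigl(\lambda X_t-\lambda\E_t[X_t]-\lambda^2\E_t[X_t^2]\bigr)\Bigr)
\]
is a nonnegative supermartingale that starts at $1$.
By Ville's inequality, the probability that it ever exceeds $e^\beta$ is at most $e^{-\beta}$. \qed

\section{Missing Upper Bound Proofs}

\subsection{Proof of Theorem~\ref{t:general}}
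\label{s:app-general}

The claim is trivial if $\beta\ge T$, so assume $1\le\beta<T$.
There are at most $T$ possible rates $q$.
Each is used in at most one epoch and satisfies
\begin{equation}
\label{e:q}
\gamma_q\ge1,\qquad\frac\beta q\le\gamma_q\frac\beta q=qT .
\end{equation}
Write
\[
\Delta_t\ceq\mh_t-m_t,\qquad b_t(f)\ceq f(c_t)-m_t,\qquad\nu_t(r)\ceq H_t(\mh_t+r)-H_t(\mh_t-r).
\]
For an epoch $I$, let $B_I(f)$ and $N_I(\gamma)$ be the parts of the sums $B(f)$ and $N(\gamma)$ that come from $I$.
We omit the argument $f$ when it is fixed.

\paragraph{Step 1: a good event.}
We apply Lemma~\ref{l:freedman} three times for each pair $(q,f)$.
Each time, the variables are set to zero outside the epoch $I$ with rate $q$.
This is legitimate because membership of round $t$ in $I$ is decided before that round.

First, consider
\[
G_t\ceq\I\{\text{round $t$ explores}\}\bigl((\mh_t-Y_t)^2-(f(c_t)-Y_t)^2\bigr).
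\]
For square loss on $[0,1]$, the exponentially weighted average with learning rate $1/2$ has regret at most $2\ln|\cF|$ on every sequence \cite[Section 3.3]{CBL}.
Hence $\sum_{t\in I}G_t\le2\beta$.
An exploration label has conditional mean $m_t$, so
\[
|G_t|\le1,\qquad\E_t[G_t]=q(\Delta_t^2-b_t^2),\qquad\E_t[G_t^2]\le4q(\mh_t-f(c_t))^2\le8q(\Delta_t^2+b_t^2).
\]
Lemma~\ref{l:freedman}, applied to $-G_t$ with $\lambda=1/16$, gives
$q\sum_{t\in I}(\Delta_t^2-b_t^2)\le\frac q2\sum_{t\in I}(\Delta_t^2+b_t^2)+18\beta$.
Rearranging,
\begin{equation}
\label{e:regression}
\sum_{t\in I}\Delta_t^2\le3B_I(f)+\frac{36\beta}q .
\end{equation}

Second, the expected number of sellers at price $p$ is $H_t(p)$.
Therefore
\[
|X_t|\le2/q,\qquad\E_t[X_t]=r_t\nu_t(r_t),\qquad\E_t[X_t^2]\le4r_t^2/q .
\]
Apply Lemma~\ref{l:freedman} to $X_t$ and to $-X_t$ with $\lambda=q/2$, and use \eqref{e:q}.
For every initial segment $I'$ of $I$, we get
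\begin{equation}
\label{e:probe}
\Bigl|\sum_{t\in I'}\bigl(X_t-r_t\nu_t(r_t)\bigr)\Bigr|\le2\sum_{t\in I'}r_t^2+2qT .
\end{equation}

One further application, to $\rho_t(P_t)\in[0,1]$ with $\lambda=1$, gives
\begin{equation}
\label{e:realized}
\sum_{t=1}^T\rho_t(P_t)\le2\sum_{t=1}^T\E_t[\rho_t(P_t)]+\beta .
\end{equation}
All these inequalities hold together with probability at least $1-(3T|\cF|+1)e^{-\beta}\ge1-\delta$.
We work on this event and fix any $\gamma\ge1$.

\paragraph{Step 2: the exploration rate stays small.}
Since $\nu_t(r)\le2\wedge4L_tr$ and $2r\le4\gamma r^2+1/(4\gamma)$, we have
\[
r\nu_t(r)\le4\gamma r^2+\frac{\I\{L_t>\gamma\}}{4\gamma}.
\]
If $\gamma_q\ge\gamma$, then \eqref{e:probe} shows that $\Gamma(f)\le2qT+N(\gamma)/(4\gamma)$ throughout the epoch, for every $f$.
In this case $q$ can be doubled only if $qT<N(\gamma)/(4\gamma)$.
If instead $\gamma_q<\gamma$, then $qT<\sqrt{\gamma\beta T}$.
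The initial rate satisfies $qT\le2\sqrt{\beta T}$, and the rates grow geometrically.
It follows that
\begin{equation}
\label{e:sum-q}
\sum_{\text{epochs}}qT\le4\Bigl(\sqrt{\gamma\beta T}+\frac{N(\gamma)}\gamma\Bigr).
\end{equation}

\paragraph{Step 3: the regret of the predictions.}
Fix $f\in\cF$ and an epoch $I$ with rate $q$.
We claim that
\begin{equation}
\label{e:prediction}
\sum_{t\in I}\rho_t(\mh_t)\le C\bigl(qT+\gamma B_I(f)\bigr)+\frac{N_I(\gamma)}\gamma .
\end{equation}
If $\gamma_q\ge\gamma$, this follows from \eqref{e:rho-bounds} and \eqref{e:regression}, because $\gamma\beta/q\le qT$.

Suppose that $\gamma_q<\gamma$.
In every round of $I$,
\begin{equation}
\label{e:pointwise}
\rho_t(\mh_t)\le r_t\nu_t(r_t)+2q+4\gamma b_t^2+\frac{\I\{L_t>\gamma\}}\gamma .
\end{equation}
Indeed, if $|\Delta_t|\le2|b_t|$, the last two terms suffice by \eqref{e:rho-bounds}.
Otherwise $|f(c_t)-\mh_t|\ge|\Delta_t|/2$, so $s_t(f)\ge|\Delta_t|$.
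Then either $|\Delta_t|\le q$, and $\rho_t(\mh_t)\le2q$; or $|\Delta_t|\le r_t$, and $\rho_t(\mh_t)\le r_t\nu_t(r_t)$.
Both bounds come from \eqref{e:rho-bounds}.

Before the last round of the epoch we have $\Gamma(f)\le3qT$.
Its final value is therefore at most $3qT+2/q\le5qT$.
By \eqref{e:probe},
\[
\sum_{t\in I}r_t\nu_t(r_t)\le7qT+8\gamma_q\sum_{t\in I}r_t^2 .
\]
Moreover $r_t\le4|f(c_t)-\mh_t|$, so $r_t^2\le32(\Delta_t^2+b_t^2)$.
By \eqref{e:q} and \eqref{e:regression}, the right side above is at most $C(qT+\gamma_qB_I(f))$.
Summing \eqref{e:pointwise} and using $\gamma_q<\gamma$ proves \eqref{e:prediction}.

\paragraph{Step 4: the cost of exploring and probing.}
An exploration costs at most $1$.
A probe at $r$ costs at most $2r+2|\Delta_t|$, by \eqref{e:rho-bounds}.
With $q=2^{-J}$, we have $\sum_{r\in\cR_q}r\le2$ and $qJ^2\le2$.
Thus
\[
\E_t[\rho_t(P_t)]\le\rho_t(\mh_t)+5q+2qJ|\Delta_t|\le\rho_t(\mh_t)+7q+\Delta_t^2 .
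\]
By \eqref{e:q}, \eqref{e:regression}, and \eqref{e:prediction}, the sum over an epoch is at most $C(qT+\gamma B_I(f))+N_I(\gamma)/\gamma$.
Summing over epochs with \eqref{e:sum-q}, and then using \eqref{e:realized} and $\beta\le\sqrt{\beta T}$, completes the proof. \qed

\subsection{Proof of the upper bound in Proposition~\ref{p:one}}
\label{s:app-one}

Let $\e\ceq(LT)^{-1/4}\vee T^{-1/3}$.
Let $s$ and $y$ be the sums of the contexts and of the labels $\I\{P_t\le V_t\}$ over past exploration rounds.
If $c_t\le\e$, post $0$.
If $c_t>\e(1\vee\sqrt s)$, explore with a uniform price.
Otherwise, post $c_ty/s$.

The exploration rounds are deterministic, and each label is Bernoulli with mean $c_t\phi\le c_t$.
So, whenever $c_ty/s$ is posted, it is unbiased for $m_t$ and has variance at most $c_t^2/s\le\e^2$.
Whenever $0$ is posted, $m_t\le\e$.
By \eqref{e:rho-bounds}, each round without exploration has expected regret at most $L\e^2\wedge2\e$.

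An exploration requires $\sqrt s<1/\e$.
It increases $\sqrt s$ by $c_t/(\sqrt{s+c_t}+\sqrt s)\ge\e/3$.
Hence there are at most $1+3/\e^2\le4/\e^2$ explorations, and
\[
R_T\le4/\e^2+T(L\e^2\wedge2\e)\le6\min\{\sqrt{LT},\,T^{2/3}\}.
\]
\qed

\section{Missing Lower Bound Proofs}
\label{s:app-lower}

We prove Theorem~\ref{t:lower} and then the lower bound in Proposition~\ref{p:one}.

\paragraph{Blocks.}
Let
\[
d'\ceq(d-1)\wedge T,\qquad K\ceq1+\lfloor\log_{1458}(T/d')\rfloor,\qquad M\ceq d'K .
\]
Since $1458=2\cdot3^6$ and $K\le2^{K-1}$, we have $3^{6(K-1)}K\le T/d'$.
Therefore
\begin{equation}
\label{e:M}
M\le T,\qquad3^K(M/T)^{1/6}\le3 .
\end{equation}
We also have $D/16\le M\le D$.
If $T\le d-1$, this holds because $M=T=D$.
Otherwise $d/2\le d'\le d$, and the definition of $K$ gives $K\le\ln(e+T/d)\le8K$.

Form $M$ consecutive blocks of $n\ceq\lfloor T/M\rfloor\ge T/(2M)$ rounds.
Index them by $b=(i,k)\in\{1,\dots,d'\}\times\{1,\dots,K\}$ in lexicographic order.
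Any leftover rounds repeat the context and laws of the last block; we ignore their nonnegative regret.
The construction has two parameters, which we will choose subject to
\begin{equation}
\label{e:params}
0<\e\le\frac1{768}\Bigl(\frac MT\Bigr)^{1/6},\qquad0<w\le\frac14 .
\end{equation}
By \eqref{e:M}, $3^K\e\le1/256$.

\paragraph{Contexts and market values.}
Let $e_1,\dots,e_d$ be the canonical basis.
Throughout block $(i,k)$, the context is
\[
3^k\e\,e_i+\tfrac12(1-3^k\e)\,e_d\in[0,1]^d .
\]
Instances are indexed by $\sigma\in\{-1,1\}^M$.
Set $\phi_i\ceq\frac12+\sum_{j=1}^K3^{-j}\sigma_{i,j}$ for $i\le d'$, set $\phi_d\ceq1$, and set the other coordinates to zero.
Then $\phi\in[0,1]^d$, and the market value in block $b=(i,k)$ is $\mu_b+\delta_b$, where
\[
\mu_b\ceq\frac12+\e\sum_{j<k}3^{k-j}\sigma_{i,j},\qquad
\delta_b\ceq\e\sum_{j\ge k}3^{k-j}\sigma_{i,j}.
\]
Summing geometric series gives
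\begin{equation}
\label{e:delta}
|\mu_b-\tfrac12|\le\tfrac1{512},\qquad\tfrac\e2\le\sigma_b\delta_b\le\tfrac{3\e}2\le\tfrac1{512}.
\end{equation}

\paragraph{Valuations.}
For $|\theta|\le1/2$, define
\[
h_\theta(u)\ceq\frac{2w}\e\,\I\Bigl\{|u|\le\frac\e4\Bigr\}
+\frac43(1-w)\,\I\Bigl\{\frac1{16}\le|u|\le\frac7{16}\Bigr\}
+\theta\Bigl(\I_{(\frac6{16},\frac7{16}]}(u)-\I_{(\frac5{16},\frac6{16}]}(u)\Bigr).
\]
This is a probability density with mean $\theta/256$.
It has a central spike of mass $w$, and two wings on which it takes values in $[1/2,11/6]$.
In block $b$, all valuations are independent with density $h_{\theta_b}(\cdot-\mu_b)$, where $\theta_b\ceq256\delta_b$.
By \eqref{e:delta}, $|\theta_b|\le1/2$ and the valuations lie in $[0,1]$.
Their mean is the market value, and their density is at most $2\vee(2w/\e)$.

We use three facts about a price $p$ posted in block $b$.
\begin{enumerate}
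\item[(a)] Call $p$ \emph{wrong} if $\sigma_b=1$ and $p\le\mu_b$, or if $\sigma_b=-1$ and $p>\mu_b$.
A wrong price has regret at least $w\e/4$.
Indeed, half of the spike lies between $p$ and the market value.
This half has $H_t$-mass $w$ and is at distance at least $\e/4$ from the market value, so \eqref{e:rho} applies.

\item[(b)] Call $p$ \emph{informative} if $p>\mu_b+5/16$.
An informative price has regret at least $1/32$.
Indeed, the interval $\mu_b+[3/16,5/16]$ lies between the market value and $p$, has $H_t$-mass at least $1/4$, and is at distance at least $1/8$ from the market value.

\item[(c)] Replace $\theta_b$ by $\theta'\in[-1/2,1/2]$, keeping $\mu_b$ fixed.
If $p$ is not informative, the law of the two bits does not change.
Otherwise, by data processing and $\mathrm{KL}\le\chi^2$, the Kullback--Leibler divergence between the two laws is at most
$2\int(h_{\theta_b}-h_{\theta'})^2/h_{\theta'}\le(\theta_b-\theta')^2/2$.
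\end{enumerate}

\paragraph{Information.}
Fix a possibly randomized algorithm, and let $R(\sigma)$ be its regret on instance $\sigma$.
We show that
\begin{equation}
\label{e:master}
\max_\sigma R(\sigma)\ge\min\Bigl\{\frac M{2^{24}\e^2},\ \frac{Tw\e}{32}\Bigr\}.
\end{equation}
Let $\sigma^b$ be $\sigma$ with the sign at $b$ flipped.
Let $\mathrm{KL}_b(\sigma)$ and $\mathrm{TV}_b(\sigma)$ be the divergence and the total variation distance between the laws, under $\sigma$ and $\sigma^b$, of the prices and feedback \emph{up to the end of block $b$}.
Let $N_b$ be the number of informative prices in block $b$.

Up to the end of block $b=(i,k)$, flipping $\sigma_b$ affects only the blocks $(i,j)$ with $j\le k$.
In such a block it leaves $\mu_{(i,j)}$ unchanged, and changes $\theta_{(i,j)}$ by $2^9\e\,3^{j-k}$ in absolute value.
The chain rule and (c) give
\[
\mathrm{KL}_{(i,k)}(\sigma)\le2^{17}\e^2\sum_{j\le k}9^{j-k}\,\E_\sigma[N_{(i,j)}].
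\]
Summing over blocks and using (b),
\[
\sum_b\mathrm{KL}_b(\sigma)\le2^{18}\e^2\sum_b\E_\sigma[N_b]\le2^{23}\e^2R(\sigma).
\]

Suppose that $R(\sigma)\le M/(2^{24}\e^2)$ for all $\sigma$.
Then the average of $\mathrm{KL}_b(\sigma)$ over $b$ and $\sigma$ is at most $1/2$.
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}_b(\sigma)$ is also at most $1/2$.

The instances $\sigma$ and $\sigma^b$ share the same $\mu_b$, so every price in block $b$ is wrong for exactly one of them.
Their expected fractions of wrong prices in that block therefore add up to at least $1-\mathrm{TV}_b(\sigma)$.
On average over $b$ and $\sigma$, the expected fraction of wrong prices is thus at least $1/4$.
By (a), the average regret is at least $\frac14Mn\cdot\frac{w\e}4\ge Tw\e/32$.
This proves \eqref{e:master}.

\paragraph{Proof of Theorem~\ref{t:lower}(i).}
Choose
\[
\gamma\ceq L\wedge(T/M)^{1/3}\ge1,\qquad
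\e\ceq\frac1{768}\Bigl(\frac M{\gamma T}\Bigr)^{1/4},\qquad
w\ceq\frac{\gamma\e}2 .
\]
Since $\gamma^3M\le T$, we have $\gamma\e\le1/768$, and \eqref{e:params} holds.
The densities are at most $2\vee\gamma\le L$.
Both terms in \eqref{e:master} are constant multiples of
\[
\sqrt{\gamma MT}=\min\{\sqrt{LMT},\,M^{1/3}T^{2/3}\}.
\]
The claim follows from $M\ge D/16$. \qed

\paragraph{Proof of Theorem~\ref{t:lower}(ii).}
Choose
\[
\e\ceq\frac1{768}\Bigl(\frac M{AT}\Bigr)^{\frac1{3+\alpha}},\qquad
w\ceq\frac A4\Bigl(\frac\e4\Bigr)^\alpha .
\]
The first condition in \eqref{e:params} holds because $A\ge1$ and $\alpha\le3$.
The second holds because $A^3\le(T/D)^\alpha\le(T/M)^\alpha$ implies $A\e^\alpha\le1$.

By \eqref{e:delta}, the spike is at distance at least $\e/4$ from the market value, and the wings are at distance at least $1/17$.
So $H_t(m_t+r)-H_t(m_t-r)$ is zero for $r\le\e/4$, at most $2w$ for $r\le1/17$, and always at most $2$.
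Since $w\le A(\e/4)^\alpha$ and $A\ge17^\alpha$, the margin condition \eqref{e:margin} holds.
Both terms in \eqref{e:master} are at least $c\,M^{\frac{1+\alpha}{3+\alpha}}(AT)^{\frac2{3+\alpha}}$, and $M\ge D/16$. \qed

\paragraph{Proof of the lower bound in Proposition~\ref{p:one}.}
For $d=1$, use a single block with $c_t=1$ and $\phi=\frac12+\e\sigma$, where $\sigma\in\{-1,1\}$.
Then $\mu_b=\frac12$ and $\delta_b=\e\sigma$ satisfy \eqref{e:delta}.
The proof of part (i) applies with $M=K=1$ and gives $R_T\ge c\min\{\sqrt{LT},\,T^{2/3}\}$. \qed

\end{document}
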